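# Limits of regression utilizing an exponentially tilted external dataset

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dai and Shao (2024) improve kernel regression with an external dataset whose population is an exponential tilt $\exp\{\alpha(u)+\gamma y\}$ of the internal one. We determine how large the improvement in rate can be. An $s$-smooth regression function of $p$ covariates is estimated at a point from $n$ internal and $m$ external observations. We assume covariate densities bounded away from zero and infinity, a nondegenerate response with a given tail bound, and an unknown $\gamma$ in a known interval $[0,\Gamma]$. If $\alpha$ is only bounded, the minimax rate is that of the better of the two datasets, plus $n^{-1/2}$. If $\alpha$ has Hölder smoothness above $sp/(2s+p)$, the datasets can complement each other, and we again obtain the rate for all $n$ and $m$. For exponential tails heavier than the tilt and a polynomial range of $m$, the effective sample size is then a weighted geometric mean of $n$ and $m$. In that range we find the exact smoothness of $\alpha$ that is necessary and sufficient for this gain.

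**KEYWORDS** Data integration; exponential tilting; external data; heavy tails; heterogeneous populations; minimax lower bound

## 1. Introduction

A small study can often be supplemented by a much larger dataset from a different population. Let the internal dataset contain $n$ observations of a response $Y$ and a $p$-dimensional covariate $U$ from a population $P_1$. Let an independent external dataset contain $m$ observations from $P_0$. Writing $E_k$ for expectation under $P_k$, we estimate $\mu(u)=E_1(Y\mid U=u)$. Some link between the populations is needed, since otherwise $P_0$ can be held fixed while $P_1$ varies. Dai and Shao (2024, Section 2.3) use

$$\frac{dP_0}{dP_1}(y,u)=\exp\{\alpha(u)+\gamma y\},\tag{1}$$

which is their model (8) with a constant absorbed in $\alpha$. The model is familiar from nonignorable nonresponse (Kim & Yu, 2011). They reweight the external responses, prove asymptotic normality, and note that convergence accelerates when $m/n\to\infty$. They also point out that $\alpha$ need not be estimated.

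Two of their conditions matter here. Condition (B2) gives the reweighted response a finite variance, which means $E_1(Y^2e^{-\gamma Y}\mid U)<\infty$. Condition (D5) makes $\alpha$ more than $\max\{(p+4)/2,p\}$ times differentiable. We ask what any estimator can achieve with and without conditions of these two kinds.

When $\gamma>0$, the external population undersamples the lower tail of $Y$. It is natural to learn the centre of the response distribution from external data and the tail from internal data. We show that this can beat both datasets in rate if $\alpha$ is smooth enough, and that no method can do so if $\alpha$ is only bounded. Thus the smoothness of a function that is absent from the estimating equation for $\mu$ changes the minimax rate.

The closest rate result is that of Maity et al. (2024), whose model includes (1) for binary $Y$. Up to a logarithm, their bounds are governed by the external nonparametric rate plus $n^{-1/2}$, as in our light-tailed case. Chen (2026) studies related gains from a massive tilted sample. Rates faster than those of either sample are known under covariate shift (Zamolodtchikov, 2026; Zhou & Yang, 2025) and under known operator links (Xiang et al., 2026). Here the link is unknown, the covariate densities are comparable, and the effect comes from the response tail. Fithian and Wager (2015) use a tilt in the opposite way, borrowing the tail from a background sample. To our knowledge, neither the dependence of the rate on $\alpha$ nor the rates for heavier tails in model (1) were known.

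Section 2 constructs the estimators and Section 3 the least favourable populations. Section 4 gives the minimax rates, Section 5 evaluates them in examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Estimation by combining datasets

Observations are iid within each dataset, and $U\in[0,1]^p$. For $s>0$, let $H^s(M)$ contain the functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $M$ and whose $k$th derivatives are $(s-k)$-Hölder with constant $M$. Let $H^0(M)$ contain the measurable functions bounded by $M$. Fix $s>0$, $\beta\ge0$, $\Gamma>0$, $M\geq1$, and a continuous nonincreasing function $q:[0,\infty)\to(0,1]$. We assume the following.

(A1) Model (1) holds with $\gamma\in[0,\Gamma]$ and $\alpha\in H^\beta(M)$.

(A2) The densities $f_1,f_0$ of $U$ take values in $[1/M,M]$, and $\mu\in H^s(M)$.

(A3) $E_1\{Y^2/q(|Y|)\mid U\}\le M$ and $E_1[\{Y-\mu(U)\}^2\,1(|Y|\le M)\mid U]\ge1/M$.

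Fix $u_0\in[0,1]^p$ and $\varepsilon\in(0,1/2)$. The minimax error $R_\beta$ is the infimum of all $r$ for which some estimator satisfies $P\{|\hat\mu-\mu(u_0)|>r\}\le\varepsilon$ under every pair obeying (A1)–(A3). Constants $c,C$, and those implicit in $\asymp$, depend only on $s,\beta,p,\Gamma,M,q,\varepsilon$. Write

$$\rho=\frac{s}{2s+p},\qquad b(T)=\frac{q(T)}T,\qquad v(T)=\max_{0\le t\le T}q(t)e^{\Gamma t}.$$

Condition (A3) implies $P_1(|Y|\le M\mid U)\ge c$ and

$$\begin{gathered}E_1\{|Y|1(|Y|>T)\mid U\}\le Mb(T),\qquad E_1\{Y^21(|Y|>T)\mid U\}\le Mq(T),\\ E_1\{Y^2e^{\Gamma|Y|}1(|Y|\le T)\mid U\}\le Mv(T).\end{gathered}\tag{2}$$

### 2.1. Dividing the range of the response

Under (1), $E_0[e^{-\gamma Y}\{Y-\mu(U)\}\mid U]=0$, an equation that does not involve $\alpha$. For a trial value $t$ of $\gamma$ and a cutoff $T$, define a weighted empirical measure by

$$\int F\,d\hat\nu_t=\mathbb E_0\{w_0(U)e^{-tY}1(|Y|\le T)F\}+\mathbb E_1\{w_1(U)1(|Y|>T)F\},\tag{3}$$

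where $\mathbb E_0$ and $\mathbb E_1$ are averages over external and internal subsamples.

Method I takes $w_0=1$ and $w_1=0$. It is a form of truncated importance weighting (Ionides, 2008). Method II recovers the tail from internal data, in the spirit of Vardi (1985), and needs $w_1\approx e^{\alpha}w_0$.

### 2.2. Weights for a smooth intercept

Let $\beta>0$ and $m\ge n$. Partition $[0,1]^p$ into cubes $Q$ of side $\ell$, where $\ell^p$ is a large constant multiple of $\log n/n$. Let $\phi$ be a $d$-vector forming an orthonormal basis, under the uniform law on $Q$, of the polynomials of degree less than $\beta$. Put

$$\Sigma=\frac{E_1\{\phi\phi^\top1(U\in Q,|Y|\le M)\}}{|Q|},\qquad \lambda=\frac{E_0\{\phi\, e^{-tY}1(U\in Q,|Y|\le M)\}}{|Q|}.$$

Split the internal data into $d+2$ nearly equal parts. Estimate the $k$th column of $\Sigma$ by a sample average over the $k$th part, $k\le d$. Estimate $\lambda$ from $\lfloor n/2\rfloor$ external observations. Truncate the estimated entries to a fixed interval containing the true ones with margin one. For $u\in Q$, set

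$$w_0(u)=\max(\det\hat\Sigma,c_0),\qquad w_1(u)=\max\{\phi(u)^\top\operatorname{adj}(\hat\Sigma)\hat\lambda,\,0\},\tag{4}$$

where $2c_0>0$ is a lower bound for $\det\Sigma$ under (A2)–(A3).

The ratio $w_1/w_0$ is a local polynomial density ratio estimator (compare Holzmann & Meister, 2026). We cross-multiply instead of dividing, as Mantel and Haenszel (1959) do, to avoid the bias of a random denominator. The remaining external data and internal part $d+1$ are used in (3). For Method I, take $d=0$.

### 2.3. Fitting the regression function and the tilt

Given a target accuracy $\Delta$, partition $[0,1]^p$ into cubes $B$ of side $h\asymp\Delta^{1/s}$. Divide each $B$ into $J^p$ equal subcubes $I$, with $J$ a large constant. Let $e_I(g)$ be the $\hat\nu_t$-weighted mean of $y-g(u)$ over $u\in I$.

Let $\hat g_B$ minimize $\max_{I\subset B}|e_I(g)|$ over the compact class $H^s(M)$, and let $\kappa_B$ be the minimum. On $B$, set

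$$\hat\mu_t=\hat g_B+\min(\kappa_B,2M+1),$$

or $\hat\mu_t=0$ if some $I\subset B$ has zero weight. Adding $\kappa_B$ turns a poor fit into an upward bias, which internal data can detect.

Let $S(t)$ be the average of $\hat\mu_t(U_i)-Y_i$ over the last internal part. Let $\hat\gamma$ be the smallest $t\in\{0,\Delta,2\Delta,\dots\}\cap[0,\Gamma]$ with $S(t)\le K\Delta$, where $K$ is a large constant, and let $\hat\gamma=0$ if there is none. Our estimator is $\hat\mu_{\hat\gamma}(u_0)$.

**Proposition 2.1:** *Under (A1)–(A3), $R_\beta\le Cn^{-\rho}$. If $m\ge n\geq2$ and $T\ge1$, then also*

$$R_\beta\le C\big[n^{-1/2}+b(T)+\{v(T)/m\}^\rho\big]\tag{5}$$

*and, for $\beta>0$,*

$$R_\beta\le C\big[n^{-1/2}+(\log n/n)^{\beta/p}\,b(T)+\{v(T)/m+q(T)/n\}^\rho\big].\tag{6}$$

The first bound is the classical internal rate (Stone, 1980). Bounds (5) and (6) come from Methods I and II, respectively.

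## 3. Populations that cannot be distinguished

From now on $M\geq M_0$, where $M_0$ depends only on $s,\beta,p,\Gamma,q$.

Take $\gamma=\Gamma$, two levels $T_1,T_2\ge1$, and $\pi_k=q(T_k)/T_k^2$. Let $\nu$ have mass $1$ at $-1$, mass $1+T_1\pi_1+T_2\pi_2$ at $1$, and mass $\pi_k$ at $-T_k$. It has mean zero and total mass $Z\in[2,6]$.

Let $\psi$ be a smooth function supported in $[-1,1]^p$ with $0\le\psi\le1=\psi(0)$. For $\sigma=\pm1$, $0<\Delta\le1/2$ and $h=\Delta^{1/s}$, put

$$\mu_\sigma(u)=\sigma\Delta\,\psi\Big(\frac{u-u_0}h\Big),\qquad \omega_k(u)=-\frac{Z\mu_\sigma(u)}{\pi_k\{T_k+\mu_\sigma(u)\}}.$$

For either $k$, multiplying the atom at $-T_k$ by $1+\omega_k(u)$ moves the mean of $\nu$ to $\mu_\sigma(u)$.

Partition $[0,1]^p$ into cubes $Q$ of side $\ell$, and let $\zeta\in(0,1)$. Choose a smooth $\varphi$ with values in $[0,1]$ that vanishes near the boundary of each $Q$, equals one outside a fraction $\zeta$ of each $Q$, and has $j$th derivatives bounded by $C_j(\zeta\ell)^{-j}$. Put $\chi=1(\varphi=1)$ and $\eta=(\zeta\ell)^\beta/8$. Let $\xi(u)=\xi_Q$ on $Q$, with independent symmetric signs $\xi_Q$.

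Obtain $\nu_u$ from $\nu$ by multiplying the atoms at $-T_1$ and $-T_2$ by

$$1+\xi\chi\omega_1/\eta\qquad\text{and}\qquad1+\omega_2-\xi\chi\omega_2/\eta,$$

respectively. Let $P_1$ and $P_0$ be the normalized versions of

$$\tilde P_1=(1+\eta\xi\varphi)\,\nu_u(dy)\,du,\qquad\tilde P_0=e^{\Gamma y}\,\nu_u(dy)\,du.\tag{7}$$

Every realization satisfies (1) exactly. After averaging over the signs, however, the external measure is perturbed only at $-T_2$, and the internal one, where $\chi=1$, only at $-T_1$. Each dataset can therefore be perturbed at the level where it is least informative.

Hiding a signal in the product of two rapidly varying functions goes back to Robins and Ritov (1997) and Robins et al. (2009). We use the idea to move a perturbation between response levels.

**Proposition 3.1:** *There is $c>0$ with the following properties, even when $\gamma=\Gamma$ is known.*

(i) *Let $N_*=n+me^{-\Gamma T_1}+me^{-\Gamma T_2}$ and $q_*=\min_kq(T_k)$. Suppose that $\ell^pN_*\le c$, that $\ell^s\le\Delta\le c\,\eta\min_kb(T_k)$, and that*

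$$\Delta^{1/\rho}\Big\{\frac n{q(T_1)}+\frac{\zeta n+me^{-\Gamma T_2}}{q(T_2)}+\frac{\ell^pN_*^2}{q_*}\Big\}\le c.\tag{8}$$

*Then $R_\beta\ge\Delta$.*

(ii) *If $t\ge1$, $\Delta\le c\,b(t)$ and $\Delta^{1/\rho}(n+me^{-\Gamma t})/q(t)\le c$, then $R_\beta\ge\Delta$, even when $\alpha$ is known to be constant.*

## 4. Minimax rates

Define

$$r(n,m)=\sup_{t\ge1}\ \min\Big[\,b(t),\ \Big\{\frac{q(t)}{n+me^{-\Gamma t}}\Big\}^{\rho}\,\Big].\tag{9}$$

Then $r(n,0)\asymp n^{-\rho}$ is the internal rate, and $r(0,m)$ is the rate available from external data alone when $\gamma$ is known.

Our first result treats an unspecified bounded intercept.

**Theorem 4.1:** *Assume (A1)–(A3) with $\beta=0$ and $M\ge M_0$. For all $n,m\ge1$,*

$$R_0\asymp n^{-1/2}+\min\{r(n,0),\ r(0,m)\}.$$

The term $n^{-1/2}$ is the cost of not knowing $\gamma$. Apart from it, no combination of the datasets has a better rate than the better one alone. A smooth intercept changes this.

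**Theorem 4.2:** *Assume (A1)–(A3) with $\beta>sp/(2s+p)$ and $M\ge M_0$. For all $n,m\ge1$,*

$$R_\beta\asymp n^{-1/2}+r(n,m).$$

The lower bound holds even for constant $\alpha$, so further smoothness does not help. The last result locates the transition.

**Theorem 4.3:** *Assume (A1)–(A3) with $M\ge M_0$ and $q(t)=e^{-\theta\Gamma t}$, $0<\theta<1$. Let $m=\lceil n^{1+x/\theta}\rceil$ for a fixed $0<x<\min\{s/(s+p),\,p/(2s)\}$, and put*

$$\beta^*=\frac{p\{s-(s+p)x\}}{2s+p}.$$

(i) *If $\beta\ge\beta^*$, then $R_\beta\asymp(n^{1-\theta}m^\theta)^{-\rho}$.*

(ii) *If $\beta<\beta^*$, then $R_\beta\ge n^{c_1}(n^{1-\theta}m^\theta)^{-\rho}$ for some $c_1>0$ and all large $n$.*

*The constants may depend on $x$.*

Since $\beta^*\to sp/(2s+p)$ as $x\to0$, the constant $sp/(2s+p)$ in Theorem 4.2 cannot be lowered. It agrees formally with the oracle threshold of Kennedy et al. (2024) for treatment effects when one nuisance function has no smoothness. For $s=2$ it is below 2 in every dimension, far less than the smoothness in (D5) of Dai and Shao (2024).

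## 5. Examples

**Corollary 5.1:** *Let $m\ge n\ge2$ and $L=\log(e+m/n)$. For each tail below, $r(0,m)$ has the stated order and $r(n,m)\asymp\min\{r(0,m),\bar r\}$.*

| Tail | $q(t)$ | $r(0,m)$ | $\bar r$ |
|---|---|---|---|
| Light | $e^{-\theta\Gamma t}$, $\theta\ge1$ | $m^{-\rho}$ | $m^{-\rho}$ |
| Exponential | $e^{-\theta\Gamma t}$, $0<\theta<1$ | $\{m^\theta(\log m)^{1-\theta}\}^{-\rho/\{\theta+\rho(1-\theta)\}}$ | $(n^{1-\theta}m^\theta)^{-\rho}$ |
| $k\ge2$ moments | $(1+t)^{2-k}$ | $(\log m)^{1-k}$ | $(nL^{k-2})^{-\rho}$ |

The first row is the analogue of the setting of Dai and Shao (2024). The best rate is $n^{-1/2}+m^{-\rho}$, and it needs no smoothness of $\alpha$.

For the other rows, take $s=p=2$, so that the internal rate is $n^{-1/3}$. With $\theta=1/2$ and $m=n^{5/4}$, a merely bounded intercept leaves the rate at $n^{-1/3}$. The rate is $n^{-3/8}$ if and only if $\beta\ge1/2$.

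With four moments and a merely bounded intercept, the rate improves only when $\log m\gg n^{1/9}$. Even for a constant intercept, polynomially many external observations gain at most a power of $\log n$.

## 6. Discussion

Our results concern rates that hold uniformly over (A1)–(A3). They do not contradict Dai and Shao (2024), whose limit theorems are for a fixed, smoother pair of populations. Conditions (A1)–(A3) put no smoothness on the covariate densities, or on the conditional law of $Y$ beyond its mean. Further assumptions of that kind may change the rates and the threshold.

For $0<\beta<\beta^*$, Theorem 4.3 proves a polynomial loss but does not identify its exponent. The estimators use the class parameters and the sign of $\gamma$, and they are not designed for fast computation. Adaptation, sharp constants and unmeasured covariates are not treated.

## Appendix

The first lemma is a norming-set argument of the kind used by Mhaskar et al. (2001).

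**Lemma A.1:** *If $J$ is large enough, then for every $D\in H^s(2M)$ and any points $u_I$ in the closed subcubes $I$ of $B$,*

$$\sup_B|D|\le2\max_I|D(u_I)|+Ch^s,\qquad\frac{\int_BDf_1}{\int_Bf_1}\ge\min_ID(u_I)-Ch^s.$$

**Proof:** By Taylor's theorem it suffices to prove both statements, without $Ch^s$, for a polynomial $P$ of degree less than $s$. Write $\|P\|=\sup_B|P|$. By rescaling and equivalence of norms, $P$ oscillates by at most $C\|P\|/J$ on each $I$, and $\int_B|P|\ge c|B|\,\|P\|$. The oscillation bound gives the first statement.

For the second, subtract a constant so that $\min_IP(u_I)=0$. The negative part of $P$ is then at most $C\|P\|/J$. Hence $\int_BPf_1\ge|B|\,\|P\|(c/M-2CM/J)\ge0$. ∎

**Lemma A.2:** *Let $n$ be large, $t\in[0,\gamma]$ and $z=\gamma-t$. The weights (4) satisfy $c\le w_0\le C$, $0\le w_1\le C$, and*

$$|Ew_1(u)-e^{\alpha(u)}Ew_0(u)|\le C\{(\log n/n)^{\beta/p}+z+1/n\}.\tag{A.1}$$

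*For any cube $I$ and fixed functions $|F_0|,|F_1|\le1$, we have $\operatorname{Var}\int_I(F_0w_0+F_1w_1)\le C|I|/n$.*

**Proof:** The bounds on $w_0,w_1$ follow from truncation. They imply (A.1) unless $z$ is below a small constant, which we now assume.

The eigenvalues of $\Sigma$ lie in $[c,C]$. On $Q$ we have $e^\alpha=\phi^\top\vartheta+O(\ell^\beta)$ for a bounded vector $\vartheta$. By (1),

$$\lambda=|Q|^{-1}E_1\{\phi\, e^{\alpha(U)+zY}1(U\in Q,|Y|\le M)\}=\Sigma\vartheta+O(\ell^\beta+z).$$

Therefore

$$\phi(u)^\top\operatorname{adj}(\Sigma)\lambda=\det\Sigma\,\{e^{\alpha(u)}+O(\ell^\beta+z)\}\ge c.$$

By Cramer's rule, each coordinate of $\operatorname{adj}(\hat\Sigma)\hat\lambda$ is a determinant with independent columns, and so is $\det\hat\Sigma$. Without truncation these determinants are unbiased and have bounded second moments.

Each estimated entry averages at least $cn$ terms whose size and variance are at most $C/|Q|$. Bernstein's inequality and the choice of $\ell$ show that, with probability $1-O(n^{-2})$, all entries on $Q$ are within a small constant of their means. On that event no truncation is active, including those in (4). By Cauchy–Schwarz, truncation changes the means by $O(1/n)$. This proves (A.1).

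The weights are Lipschitz functions of the estimated entries. Moving one observation from $Q$ to $Q'$ therefore changes the integral by at most $C(|I\cap Q|+|I\cap Q'|)/(n\ell^p)$. There are $O(n)$ observations, and each falls in a given cube with probability at most $M\ell^p$. The Efron–Stein inequality bounds the variance by

$$Cn\sum_Q\ell^p\,\frac{|I\cap Q|^2}{(n\ell^p)^2}\le\frac{C|I|}n.\qquad∎$$

**Proof of Proposition 2.1:** Let $\Delta$ be the bracket in (5) or (6). Raising $T$ to a large constant $T_*\ge M$ increases $\Delta$ by at most a constant factor, so assume $T\ge T_*$. Since $|\mu|\le M$, we may assume that $\Delta$ is small.

If $T>1/\Delta$, every term of (5) at the cutoff $1/\Delta$ is at most $\Delta$, and we use Method I at that cutoff. Thus we may assume that $T_*\le T\le1/\Delta$ and that $\Delta$ dominates each term of the relevant bound.

Fix $t\in[0,\gamma]$ and put $z=\gamma-t$. Below, $V$ denotes a nonnegative random variable with $EV^2\le C\Delta^2$. It may depend on $t$ and change from line to line.

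*Step 1: moments in a subcube.* Put

$$A_I=\frac1{|I|}\int_{u\in I}\{y-\mu(u)\}\,d\hat\nu_t,\qquad W_I=\frac1{|I|}\int_{u\in I}d\hat\nu_t,$$

and condition on the weights. Since $|\gamma-2t|\le\Gamma$, (1) and (2) bound both conditional variances by $C|I|^{-1}\{v(T)/m+q(T)/n\}$, with the second term absent in Method I. This is at most $Ch^{-p}\Delta^{1/\rho}\le C\Delta^2$.

The conditional mean of $W_I$ lies in $[c,C]$. The lower bound uses $P_1(|Y|\le M\mid U)\ge c$. The upper bound uses $e^{zy}\le1+e^{\gamma y}$ and $e^\alpha f_1E_1(e^{\gamma Y}\mid U)=f_0\le M$. By Chebyshev's inequality, after adjusting the constants,

$$P(W_I\notin[c,C])\le C\Delta^2.\tag{A.2}$$

Define

$$\tau(u)=E_1\{(Y-\mu)1(|Y|>T)\mid u\},\qquad G(u)=E_1\{(e^{z(Y-\mu)}-1)(Y-\mu)1(|Y|\le T)\mid u\}.$$

Then $|\tau|\le Cb(T)$. The integrand of $G$ is nonnegative, so (A3) gives $cz\le G\le Cze^{2zT}$. The conditional mean of $A_I$ is

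$$\frac1{|I|}\int_If_1w_0e^{\alpha+z\mu}G+\frac1{|I|}\int_If_1\tau\,(w_1-w_0e^{\alpha+z\mu}).$$

The first term lies between $cz$ and $Cze^{2zT}$.

In Method I, the second term is at most $Cb(T)\le C\Delta$ in absolute value. In Method II, Lemma A.2 bounds its absolute mean by $C\Delta+Cz/T$, and its variance by

$$\frac{Cb(T)^2}{n|I|}\le\frac{Cq(T)}{n|I|}\le C\Delta^2.$$

For $T_*$ large, $Cz/T$ is absorbed by the first term. In both methods,

$$cz-V\le A_I\le Cze^{2zT}+V.\tag{A.3}$$

*Step 2: the fitted function.* Suppose that $W_I\in[c,C]$ for all $I\subset B$. Then $e_I(\mu)=A_I/W_I$ also satisfies (A.3).

Put $D=\hat g_B-\mu$. The difference $e_I(\mu)-e_I(\hat g_B)$ is a weighted mean of $D$ over $I$. By continuity it equals $D(u_I)$ for some $u_I$ in the closure of $I$. Since $\kappa_B\le\max_I|e_I(\mu)|$,

$$|D(u_I)|\le2\max_{I'}|e_{I'}(\mu)|,\qquad D(u_I)+\kappa_B\ge e_I(\mu).$$

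Lemma A.1 now gives

$$\sup_B|\hat\mu_t-\mu|\le Cze^{2zT}+V,\qquad\frac{\int_B(\hat\mu_t-\mu)f_1}{\int_Bf_1}\ge cz-V.\tag{A.4}$$

The second inequality uses Lemma A.1 when $\kappa_B\le2M+1$. Otherwise $\hat\mu_t-\mu\ge1\ge z/\Gamma$ on $B$, and it holds directly.

Because $\hat\mu_t$ is bounded, (A.2) allows us to add to $V$ a constant times the indicator that some $W_I\notin[c,C]$. Then (A.4) holds without restriction.

*Step 3: the tilt.* Given $\hat\mu_t$, the statistic $S(t)$ has mean $\int(\hat\mu_t-\mu)f_1$ and variance at most $C/n\le C\Delta^2$. Averaging (A.4) over $B$ and using Minkowski's inequality gives

$$cz-V\le S(t)\le Cze^{2zT}+V.$$

Let $t_0$ be the largest grid point not exceeding $\gamma$, and let $t_k=t_0-k\Delta$. Since $T\Delta\le1$, we can choose $K$ so that $P\{S(t_0)>K\Delta\}\le\varepsilon/3$. For a sufficiently large constant $K'$,

$$\sum_{k>K',\,t_k\ge0}P\{S(t_k)\le K\Delta\}\le\sum_{k>K'}\frac C{(ck-K)^2}\le\frac\varepsilon3.$$

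Thus $\hat\gamma\in\{t_0,\dots,t_{K'}\}$ with probability at least $1-2\varepsilon/3$. At these points $z\le(K'+1)\Delta$ and $zT\le K'+1$. The first part of (A.4), Chebyshev's inequality and a union bound show that the error exceeds $C\Delta$ with total probability at most $\varepsilon$. This proves (5) and (6).

For the internal bound, replace $\hat\nu_t$ by the internal empirical measure and take $\Delta=n^{-\rho}$. Then (A.2) holds, and $A_I$ has mean zero and variance at most $C\Delta^2$. Step 2 applies with $z=0$. ∎

The next lemma is a Poisson version of the mixture bounds of Robins et al. (2009).

**Lemma A.3:** *Let $\Lambda$ be a measure of total mass $|\Lambda|\le1$, with $L_2$ norm $\|\cdot\|$. Let $\Pi_g$ be the law of the Poisson process with intensity $(1+g)\Lambda$. Suppose that $|a_\pm|,|d_\pm|\le1/4$, and put $\bar\Pi_\sigma=(\Pi_{a_\sigma+d_\sigma}+\Pi_{a_\sigma-d_\sigma})/2$. Then the Hellinger distance satisfies*

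$$H(\bar\Pi_+,\bar\Pi_-)\le C\big(\|a_+-a_-\|+\|d_+-d_-\|\,\|d_++d_-\|\big).$$

**Proof:** At a configuration $X_1,\dots,X_N$, the density of $\Pi_g$ relative to $\Pi_0$ is

$$\mathcal L(g)=e^{-\int g\,d\Lambda}\prod_i\{1+g(X_i)\}.$$

For $|g|\le1/2$ it is at least $e^{-1/2}2^{-N}$. Hence $H$ is at most a constant times the distance between the mixture densities in the norm $\|F\|_*=\{E_{\Pi_0}(2^NF^2)\}^{1/2}$.

Uniformly over $|g|\le1/2$, the directional derivatives satisfy

$$|\partial_f\mathcal L|\le C(3/2)^N\Big\{\|f\|+\sum_i|f(X_i)|\Big\},$$

$$|\partial_f\partial_{f'}\mathcal L|\le C(3/2)^N\Big\{\|f\|\|f'\|+\|f\|\sum_i|f'(X_i)|+\|f'\|\sum_i|f(X_i)|+\sum_{i\ne j}|f(X_i)f'(X_j)|\Big\}.$$

Under $\Pi_0$ we have $P(N=k)\le|\Lambda|^k/k!$, and given $N$ the points are iid from $\Lambda/|\Lambda|$. The right sides therefore have $*$-norm at most $C\|f\|$ and $C\|f\|\|f'\|$.

Replacing $a_-$ by $a_+$ thus costs at most $C\|a_+-a_-\|$. What remains is half of

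$$\mathcal L(a_++d_+)+\mathcal L(a_+-d_+)-\mathcal L(a_++d_-)-\mathcal L(a_+-d_-).$$

This is a mixed second difference with increments $d_+-d_-$ and $d_++d_-$, and the second derivative bound applies. ∎

**Proof of Proposition 3.1:** We prove (i) in three steps. Superscripts indicate $\sigma$. By the definition of $\omega_k$,

$$|\omega_k|\le\frac{12\Delta}{b(T_k)},\qquad\pi_k\omega_k^2\le\frac{C\Delta^2}{q(T_k)},\qquad|\omega_k^++\omega_k^-|\le\frac{C\Delta^2}{b(T_k)}.\tag{A.5}$$

In particular, $|\omega_k|/\eta\le12c$ is small.

*Step 1: the populations satisfy (A1)–(A3).* Each tail atom of $\nu$ is multiplied by a number in $[1/2,3/2]$. We have $\int(y-\mu_\sigma)\,d\nu=-Z\mu_\sigma$, and $\pi_k\omega_k(-T_k-\mu_\sigma)=Z\mu_\sigma$ for both $k$. The terms containing $\xi$ therefore cancel, and $\int(y-\mu_\sigma)\,d\nu_u=0$. So the regression function is $\mu_\sigma$, which lies in $H^s(C)$.

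Model (1) holds with $\alpha$ equal to a bounded constant minus $\log(1+\eta\xi\varphi)$. This lies in $H^\beta(C)$ by the choice of $\eta$.

Both $\nu_u(\mathbb R)$ and $\int e^{\Gamma y}d\nu_u$ lie in $[2,C]$, which gives the density bounds. Finally, $\pi_kT_k^2/q(T_k)=1$ and the atoms at $\pm1$ give (A3).

*Step 2: Poisson samples.* Suppose we observe independent Poisson processes with intensities $Kn\tilde P_1$ and $Km\tilde P_0$. Both measures in (7) have mass at least one. With probability at least $1-C/K$, the processes contain at least $n$ and $m$ points, and random subsamples then reproduce the original experiment.

If $R_\beta<\Delta$, the sign of a suitable estimator therefore tests $\sigma$ with both error probabilities at most $\varepsilon+C/K$. Fix $K$ so that this is below $1/2$. It suffices to show that the two Poisson mixtures, $\sigma=\pm1$, are within a small constant in Hellinger distance.

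*Step 3: the distance.* If two atoms coincide, keep them separately labelled, which can only increase the distance. Discard the external points at $\pm1$, whose law depends on neither $\sigma$ nor $\xi$.

On a cube $Q$, let $\Lambda$ be the intensity of the remaining points when $\omega_k=0$ and $\varphi=0$. Then $|\Lambda|\le C\ell^pN_*\le1$. The actual intensity is $(1+a_\sigma+\xi_Qd_\sigma)\Lambda$, with the following components.

| Dataset, atom | $a_\sigma$ | $d_\sigma$ |
|---|---|---|
| internal, $\pm1$ | $0$ | $\eta\varphi$ |
| internal, $-T_1$ | $\chi\omega_1$ | $\eta\varphi+\chi\omega_1/\eta$ |
| internal, $-T_2$ | $(1-\chi)\omega_2$ | $\eta\varphi(1+\omega_2)-\chi\omega_2/\eta$ |
| external, $-T_1$ | $0$ | $\chi\omega_1/\eta$ |
| external, $-T_2$ | $\omega_2$ | $-\chi\omega_2/\eta$ |

All entries are bounded by $1/4$. Also $|d_++d_-|\le C\eta$, by (A.5) and $\Delta\le\eta\, b(T_k)\le\eta$. Using (A.5) again,

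$$\|a_+-a_-\|^2\le C\ell^p\Delta^2\Big\{\frac n{q(T_1)}+\frac{\zeta n+me^{-\Gamma T_2}}{q(T_2)}\Big\},$$

$$\|d_+-d_-\|^2\le\frac{C\ell^pN_*\Delta^2}{\eta^2q_*},\qquad\|d_++d_-\|^2\le C\ell^pN_*\eta^2.$$

The cubes are independent under each mixture. Since $\ell\le h$, at most $C(h/\ell)^p$ of them meet the support of $\mu_\sigma$, and the others have the same law for both values of $\sigma$. Squared Hellinger distance is subadditive over independent components, and $h^p\Delta^2=\Delta^{1/\rho}$. By Lemma A.3, the total squared distance is at most $C$ times the left side of (8). This proves (i).

For (ii), repeat the construction with $T_1=T_2=t$, $\varphi=\chi=0$ and $\ell$ sufficiently small. Then $\alpha$ is constant and $d_\pm=0$. In both datasets $a_\sigma=\omega_2$ on the second tail atom, and $a_\sigma=0$ elsewhere. The total squared distance is at most $C\Delta^{1/\rho}(n+me^{-\Gamma t})/q(t)$. ∎

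**Proof of Theorems 4.1 and 4.2:** *Lower bounds.* Under $P_0$, let $U$ be uniform and let $Y$ be an independent symmetric sign. Let $P_1\propto e^{-\gamma y}P_0$ with $\gamma=0$ or $cn^{-1/2}$. The intercept is constant and $\mu=-\tanh\gamma$. The Kullback–Leibler divergence between the two experiments is at most $Cc^2$. Hence $R_\beta\ge cn^{-1/2}$ for every $\beta$.

Proposition 3.1(ii), optimized over $t$, gives $R_\beta\ge c\,r(n,m)$ for every $\beta$.

For $\beta=0$ we have $\eta=1/8$ whatever $\zeta$ and $\ell$ are. Apply Proposition 3.1(i) with $T_1=1$, $T_2=t$, and $\zeta,\ell$ sufficiently small. It gives

$$R_0\ge c\min\big[n^{-\rho},\ b(t),\ \{q(t)e^{\Gamma t}/m\}^\rho\big].$$

Taking the supremum over $t$ yields $R_0\ge c\min\{n^{-\rho},r(0,m)\}$.

*Upper bounds.* Put $n'=0$ for Theorem 4.1 and $n'=n$ for Theorem 4.2, and let $\Delta=r(n',m)$. Since $R_\beta\le Cn^{-\rho}$, it suffices to show $R_\beta\le C(n^{-1/2}+\Delta)$.

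Taking $t=1$ in (9) gives $\Delta\ge c(n+m)^{-\rho}$. So the internal bound settles the cases $m\le e^\Gamma n$ and $n=1$.

Otherwise, let $T_\Delta$ be the smallest $t\ge1$ with $b(t)\le\Delta$. Let $T_0=\Gamma^{-1}\log(m/n')$, which is infinite if $n'=0$, and put $T=\min(T_0,T_\Delta)$. For $1\le t<T$ we have $b(t)>\Delta$ and $n'\le me^{-\Gamma t}$, so (9) forces

$$\{q(t)e^{\Gamma t}/(2m)\}^\rho\le\Delta.$$

Continuity and $m^{-\rho}\le C\Delta$ then give $\{v(T)/m\}^\rho\le C\Delta$.

If $T=T_\Delta$, bound (5) finishes the proof. If $T=T_0$, then $q(T)/n=q(T)e^{\Gamma T}/m\le v(T)/m$. Since $\beta/p>\rho$,

$$(\log n/n)^{\beta/p}\,b(T)\le Cn^{-\rho}q(T)^\rho\le C\Delta,$$

and (6) finishes the proof. ∎

**Proof of Theorem 4.3:** Put $T_0=\Gamma^{-1}\log(m/n)\asymp\log n$. Then

$$q(T_0)\asymp n^{-x},\qquad n^{1-\theta}m^\theta\asymp n^{1+x},\qquad\beta^*/p+x=\rho(1+x).$$

The restrictions on $x$ give $x<\rho(1+x)<1/2$.

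(i) Taking $t=T_0$ in Proposition 3.1(ii) gives $R_\beta\ge cn^{-\rho(1+x)}$. For the upper bound use (6) with $T=T_0$. We have $v(T_0)/m=q(T_0)/n\asymp n^{-1-x}$. Since $\beta\ge\beta^*$ and $\beta^*/p<1$,

$$(\log n/n)^{\beta/p}\,b(T_0)\le C(\log n)^{\beta^*/p-1}n^{-\beta^*/p-x}\le Cn^{-\rho(1+x)}.$$

(ii) For a small fixed $\delta>0$, take

$$T_1=T_0-\frac{\delta\log n}\Gamma,\qquad T_2=T_0+\frac{\delta\log n}\Gamma,\qquad\zeta=n^{-\delta},\qquad\ell^p\asymp n^{-1-3\delta}.$$

Then $N_*\asymp n^{1+\delta}$, so $\ell^pN_*\to0$. The three terms in braces in (8) have orders

$$n^{1+x-\theta\delta},\qquad n^{1+x-(1-\theta)\delta},\qquad n^{1+x-(1-\theta)\delta}.$$

Thus (8) holds for $\Delta=c'n^{-\rho(1+x-\delta')}$, where $\delta'=\delta\min(\theta,1-\theta)$ and $c'$ is small.

It remains to check the range of $\Delta$. We have $\eta\min_kb(T_k)\ge n^{-\beta/p-x-C\delta}$ for large $n$. Because $\beta/p+x<\rho(1+x)$, this is much larger than $\Delta$ when $\delta$ is small. Also $\ell^s\le\Delta$ for large $n$, because $px<2s$ implies $\rho(1+x)<s/p$.

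Proposition 3.1(i) gives $R_\beta\ge\Delta$, and any $0<c_1<\rho\delta'$ will do. ∎

**Proof of Corollary 5.1:** In the first row $q(t)e^{\Gamma t}\le1$, and the choice $t=1$ gives the matching lower bound. In the other rows, the order of $r(0,m)$ follows by solving $b(t)=\{q(t)e^{\Gamma t}/m\}^\rho$, whose solution has order $\log m$.

Always $r(n,m)\le r(0,m)$. Put $T_0=\max\{1,\Gamma^{-1}\log(m/n)\}\asymp L$. Splitting at $T_0$ in the second row and at $T_0/2$ in the third shows that

$$\sup_{t\ge1}\Big\{\frac{q(t)}{n+me^{-\Gamma t}}\Big\}^\rho\asymp\Big\{\frac{q(T_0)}n\Big\}^\rho\asymp\bar r.$$

Hence $r(n,m)\le C\min\{r(0,m),\bar r\}$.

Conversely, $t=T_0$ gives $r(n,m)\ge c\min\{b(T_0),\bar r\}$. In the definition of $r(0,m)$, the values $t\ge T_0$ contribute at most $b(T_0)$. The values $t\le T_0$ contribute at most $Cr(n,m)$, because $n\le Cme^{-\Gamma t}$ there. So either $r(0,m)\le b(T_0)$ or $r(0,m)\le Cr(n,m)$. In both cases $r(n,m)\ge c\min\{r(0,m),\bar r\}$. ∎
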